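# Improved radius and dwell-time conditions for sampled-data synchronization of unicycle robots with random initial states

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ unicycle robots that, once per dwell time $\tau_n$, steer toward the mean orientation and speed of the robots within distance $r_n$. The initial states are independent and uniform, with positions in the unit square and speeds in $[0,v_n]$. Liu, Wang, Wang, Dong and Hu proved synchronization for $(\log n/n)^{1/6}\ll r_n\ll1$ and $v_n\tau_n\le c\,r_n^5/\log n$. We prove it, almost surely for large $n$, whenever
$$\log^5 n/\sqrt n\le r_n\le 1,\qquad v_n\tau_n\le\min\{1/2,\ r_n^3\sqrt n/\log^{11}n\}.$$
For a fixed radius at most 1 and a fixed speed bound, the dwell time may grow like $n^{1/23}$. If only the positions are random, then $v_n\tau_n\le r_n^3/\log^{10}n$ suffices throughout the above range of radii.

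## 1. Introduction

Agreement on a common velocity is a basic task for groups of mobile robots. Nearest-neighbor averaging achieves it if the neighbor graphs stay connected (Jadbabaie, Lin & Morse, 2003). In a proximity network these graphs are produced by the motion itself, so connectivity has to be derived from the initial states and the parameters.

Tang & Guo (2007) and Liu & Guo (2009) did this for the linearized and the original Vicsek model with random initial states. Chen, Liu & Guo (2012) reached the connectivity radius, of order $\sqrt{\log n/n}$, for speeds that tend to zero sufficiently fast. Chen & Liu (2019) treated a model with symmetric weights and allowed arbitrary initial velocities of size $c\,r_n^3/\log n$. For sampled-data unicycles, whose weights depend on the changing degrees, the best result we know is the main theorem of Liu, Wang, Wang, Dong & Hu (2016). It requires
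$$(\log n/n)^{1/6}\ll r_n\ll 1,\qquad v_n\tau_n\le c\,r_n^5/\log n. \tag{1}$$

Their proof shows by induction that every neighbor graph is close to the initial one. We keep the induction but change the graph used for comparison. A robot may now travel much farther than $r_n$ during the first sampling interval, so we compare with the graph of the positions predicted for the end of that interval.

The paper makes three contributions. (i) Under the same random initial states, we replace (1) by condition (4) below. The radius may come within a logarithmic power of the connectivity threshold, and for $n^{-1/6}\log^4n\le r_n\le1$ every $v_n\tau_n\le1/2$ is allowed. (ii) For the radii in (4), random positions, and arbitrary initial orientations and speeds, we show that $v_n\tau_n\le r_n^3/\log^{10}n$ suffices. (iii) For random initial states, a fixed radius at most 1 and a fixed speed bound, we replace the condition $\tau_n\le c/\log n$ of Liu et al. (2016) by $\tau_n\le n^{1/23}$.

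Section 2 formulates the problem and proves (i). Section 3 proves (ii) and (iii), and Section 4 concludes. The lemmas are proved in the appendices.

*Notations.* We write $r=r_n$, $s=v_n\tau_n$, $d=nr^2$, $L=\log n$, $Q=[0,1]^2$ and $V=\{1,\dots,n\}$. The letters $C,c$ denote positive absolute constants that may change from line to line, and $A\asymp B$ means $cB\le A\le CB$. Throughout, $n$ exceeds an absolute constant. For a scalar or vector function $f$ on $V$, put $\|f\|=\max_i|f_i|$ and $[f]=\max_{i,j}|f_i-f_j|$. Stochastic matrices increase neither quantity. Products and absolute values of functions are pointwise. "W.h.p." means with probability $1-O(n^{-3})$.

## 2. Leaderless Synchronization

### 2.1 Problem Formulation

Robot $i$ has position $X_i\in\mathbb R^2$, orientation $\theta_i\in\mathbb R$ and speed $v_i$. Let $t_k=k\tau_n$, and write $X_i(k)$ for the position at time $t_k$. The sets $\mathcal N_i(k)=\{j:|X_i(k)-X_j(k)|<r\}$, which contain $i$, define the neighbor graph $G_k$. On $[t_k,t_{k+1})$ the closed loop of Liu et al. (2016) is
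$$\dot X_i=v_i(\cos\theta_i,\sin\theta_i),\qquad
\begin{pmatrix}\dot\theta_i\\ \dot v_i\end{pmatrix}=\frac1{\tau_n|\mathcal N_i(k)|}\sum_{j\in\mathcal N_i(k)}\begin{pmatrix}\theta_j(t_k)-\theta_i(t_k)\\ v_j(t_k)-v_i(t_k)\end{pmatrix}. \tag{2}$$
The system *synchronizes* if all pairs $(\theta_i(t),v_i(t))$ converge to a common limit.

**Assumption 1.** All initial positions, orientations and speeds are independent. They are uniform on $Q$, $[-\pi,\pi)$ and $[0,v_n]$, respectively.

In this section we impose Assumption 1 and
$$L^5/\sqrt n\le r\le1,\qquad s\le\min\{1/2,\ r^3\sqrt n\,L^{-11}\}. \tag{4}$$

Put $z_i(k)=(\theta_i(t_k),\,v_i(t_k)/v_n-\frac12)$, a point of $\mathcal Z=[-\pi,\pi]\times[-\frac12,\frac12]$. The variables $\xi_i=z_i(0)$ have mean zero. Let $P_k$ be the matrix that averages over neighbors in $G_k$. Integrating (2) gives
$$z(k+1)=P_kz(k),\qquad X_i(k+1)=X_i(k)+s\int_0^1\varphi\big(uz_i(k)+(1-u)z_i(k+1)\big)\,du,$$
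where $\varphi(\theta,w)=(w+\frac12)(\cos\theta,\sin\theta)$ is 1-Lipschitz on $\mathcal Z$.

Since $z(1)$ will be small, we define the *reference positions*
$$Y_i=X_i(0)+sF(\xi_i),\qquad F(z)=\int_0^1\varphi(uz)\,du .$$
Here $|F|\le3/4$. The $Y_i$ are independent, with density $\rho(y)=\mathbb P(y-sF(\xi_1)\in Q)\le1$ on $\Sigma=Q+sF(\mathcal Z)$. We have $2\|X(1)-Y\|\le s\|z(1)\|$ and, for $k\ge1$,
$$\big|X_i(k)-X_j(k)-(Y_i-Y_j)\big|\le 2\|X(1)-Y\|+s\sum_{l=1}^k|z_i(l)-z_j(l)|. \tag{5}$$
Write $i\sim j$ if $|Y_i-Y_j|<r$. This defines the *reference graph* $G$, with degrees $d_i$ and averaging matrix $P$. We also put
$$A_i(h)=\#\{j:\big||Y_i-Y_j|-r\big|\le hr\},\qquad \kappa(y)=\frac r{r+|y|}.$$

The density $\rho$ degenerates near the boundary of $\Sigma$, but it increases toward the center. Let $I_0=[\frac38,\frac58]$. Write $y\preceq y'$ if each coordinate of $y'$ lies in the convex hull of $I_0$ and the corresponding coordinate of $y$. Since $|sF|\le3/8$,
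$$y\preceq y',\quad y-sF(z)\in Q\quad\Longrightarrow\quad y'-sF(z)\in Q. \tag{6}$$
Thus $\rho$ is nondecreasing for $\preceq$, and $y'\in\Sigma$ whenever $y\in\Sigma$ and $y\preceq y'$.

Let $a=1/(8\lceil2/r\rceil)$, so that $r/24\le a\le r/16$. The points of $a\mathbb Z^2\cap\Sigma$ are called *nodes*, and nodes at distance $a$ are *adjacent*. For a node $p$, let $V_p=\{i:Y_i\in p+[-a,a]^2\}$. If $p,q$ are adjacent, the reference positions of $V_p\cup V_q$ have diameter less than $r/4$. Rounding the coordinates of $Y_i$ toward $1/2$ gives a node $p_i\succeq Y_i$ with $i\in V_{p_i}$.

Any two nodes $p,q$ are joined by a path of nodes with at most $C|p-q|/r$ steps, inside the rectangle they span. Indeed, by (6) both can be moved monotonically to the point of that rectangle nearest to $(\frac12,\frac12)$.

**Lemma 1.** There is a deterministic function $N:\Sigma\to(0,d]$, equal to $d$ on $I_0^2$, such that:

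(a) $N$ is nondecreasing for $\preceq$, $N\ge cd\min\{1,r^2/s^2\}$, and $N(y)\asymp N(y')$ if $|y-y'|\le 20r$.

With $N_i=N(Y_i)$, the following hold w.h.p. for all robots $i,m$ and nodes $p$:

(b) $|V_p|\asymp N(p)$, $d_i\asymp N_i$, $|\mathcal N_i(0)|\asymp d$, and $G_0$ is connected;

(c) $A_i(h)\le C(hN_i+L)$ for all $h\in(0,\frac12]$;

(d) $\#\{j\in\mathcal N_m(0):Y_j\preceq p\}\le CN(p)$;

(e) $\sum_j\kappa(Y_j-p)A_j(h)\le C(hd^2/r+dL)$ for any one prescribed $h\in(0,\frac12]$.

The proof is in Appendix A. Summing over nodes and using (a) and (b), we get
$$\sum_{i:\,p_i\preceq p}\kappa(Y_i-p)\le CN(p)/r,\qquad \sum_{i:\,p_i\preceq p}\kappa(Y_i-p)^2\le CN(p)L. \tag{7}$$

### 2.2 Main Results

We need a norm that detects cancellation in the initial data. Its construction adapts the canonical paths of Diaconis & Stroock (1991).

For each node $b$ and each node $q\in I_0^2$, fix a coordinatewise monotone lattice path from $b$ to $q$ that stays within $2a$ of the segment $[b,q]$. Its points are nodes $\succeq b$. For adjacent nodes $p,p'$, let $\phi(b)$ be the fraction of targets $q$ whose path steps from $p$ to $p'$, minus the fraction whose path steps from $p'$ to $p$. These targets lie in a cone with apex $b$ and aperture $O(\kappa(b-p))$. Hence
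$$|\phi(b)|\le C\kappa(b-p)\mathbf 1\{b\preceq p\}. \tag{8}$$
To these $O(n)$ pairs $(p,\phi)$ add the pair $p=(\frac12,\frac12)$, $\phi\equiv r$, which also satisfies (8). Define
$$\|f\|_*=\|f\|+\max_{(p,\phi)}\frac1{N(p)^2}\Big|\sum_id_i\,\phi(p_i)f_i\Big|.$$
By (7), $\|f\|_*\le C\|f\|/r$.

The next two lemmas are proved in Appendix B.

**Lemma 2.** On the event in Lemma 1(b), for all $f$ and $k\ge0$,
$$\|(I-P)P^kf\|\le\frac{CL^2}{k+1}\|f\|,\qquad [P^kf]\le\frac{CL^{5/2}}{\sqrt{k+1}}\|f\|_* .$$

**Lemma 3.** W.h.p., $\|z(1)\|_*\le CL/\sqrt d$.

For local estimates, put
$$\nabla f(i)=\max\{|f_j-f_i|:|Y_j-Y_i|\le2r\},\qquad \Gamma(f)=P|f|^2-|Pf|^2,$$
$$\mathcal D_i(f)=N_i^{-2}\sum_{p,q}\ \sum_{j\in V_p,\,m\in V_q}|f_j-f_m|^2,$$
where $p,q$ run over adjacent nodes within $8r$ of $Y_i$. The following lemmas are proved in Appendix C.

**Lemma 4.** Suppose that each $f'_j$ is the mean of $f$ over a set that contains $V_{p_j}$ and is contained in $\{m:|Y_m-Y_j|\le2r\}$. On the event in Lemma 1(b), for an absolute integer $m_0$,
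$$\max_{j:\,|Y_j-Y_i|\le4r}|f'_j-f'_i|^2\le C\mathcal D_i(f)\le C\big(P^{m_0}\Gamma(f)\big)_i .$$

**Lemma 5.** If $rd<L^6$, then w.h.p., for all $u$ and $1\le R\le n$,
$$\|\nabla u\|\le C\big(\|u\|/R+R\|(I-P)u\|\big).$$

We can now state the main theorem.

**Theorem 1.** Let Assumption 1 and (4) hold, and let $n$ be large. With probability at least $1-n^{-2}$, every $G_k$ is connected and
$$[z(k)]\le n\exp\big(-kr^2/(3L^6)\big),\qquad k\ge0. \tag{9}$$
In particular, system (2) synchronizes almost surely for large $n$.

**Proof.** The convex hulls of $\{z_i(k)\}_i$ are nested, and the states are interpolated linearly between sampling instants. So (9) implies synchronization, and the last assertion follows from the Borel–Cantelli lemma.

We work on the events of the lemmas, taking $h=2rL^{-5}$ in Lemma 1(e). With $\sigma=L/\sqrt d$,
$$\|X(1)-Y\|\le Cs\sigma,\qquad\|z(1)\|_*\le C\sigma,\qquad s\sigma\le r^2L^{-10},\qquad\sigma\le1/r. \tag{10}$$
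Let $K$ be the power of 2 in $[L^6r^{-2},2L^6r^{-2})$. Lemma 2, applied to $f$ minus one of its values, gives
$$[P^Kf]\le[f]/8. \tag{11}$$
Put $g(k)=\nabla z(k)$ and $e(k)=(P_k-P)z(k)$. For $1\le T\le k+1$,
$$z(k+1)=P^{k+1-T}z(T)+\sum_{l=T}^kP^{k-l}e(l). \tag{12}$$

Call a time $k\ge1$ *regular* if $s\sum_{l=1}^k[z(l)]\le r/8$. At such a time the right side of (5) is at most $r/4$. Hence $V_p\cup V_q$ is a clique of $G_k$ for adjacent $p,q$, the graph $G_k$ is connected, and Lemma 4 applies to $f=z(k)$, $f'=z(k+1)$.

The uniform distributions on two sets $S,S'$ have $\ell^1$ distance at most $2|S\triangle S'|/|S|$. So at a regular time (5) also gives
$$|e_i(k)|\le C\,\frac{A_i(h_i(k))}{N_i}\,g_i(k),\qquad h_i(k)=\frac sr\Big(C\sigma+\sum_{l=1}^kg_i(l)\Big). \tag{13}$$
It remains to prove that all times are regular and that $[z(k)]\le n2^{-k/K}$.

*Case 1: $rd\ge L^6$.* By (4) and Lemma 1(a), $N_i\ge cL^6/r$. At regular times, (13) and Lemma 1(c) therefore give
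$$|e(l)|\le C\eta(l)g(l),\qquad\eta(l)=rL^{-5}+\frac sr\sum_{j=1}^lg(j).$$
We control $g$ by a space-time square function, in the spirit of Koch & Tataru (2001). Define
$$W(T,l)=\Big\|\sum_{j=T}^lP^{l-j}g(j)^2\Big\|,\qquad E(T,l)=\Big\|\sum_{j=T}^lP^{l-j}|e(j)|\Big\|.$$

Let $k$ be regular and $1\le T\le j\le k$, and put $q(j)=|z(j)-z_1(T)|^2$. Both $Pz(j)$ and $z(j+1)$ take values in the convex hull of the values of $z(T)$. Thus
$$\Gamma(z(j))\le Pq(j)-q(j+1)+2[z(T)]\,|e(j)| .$$
Apply $P^{k-j}$ and sum over $j$; the terms in $q$ telescope. Since $g(j+1)^2\le CP^{m_0}\Gamma(z(j))$ and $g(T)\le[z(T)]$, we obtain, with an absolute constant $C_0\ge1$,
$$W(T,k+1)\le C_0\big([z(T)]^2+[z(T)]E(T,k)\big). \tag{14}$$

Let $M=L^3\sigma$. We prove by induction on $k$ that
$$[z(l)]\le Ml^{-1/2}2^{-l/K},\qquad W(T,l)\le2C_0[z(T)]^2 \tag{15}$$
for all $1\le T\le l\le k$ with $l-T<K$. The case $k=1$ follows from (10). Assume (15) for $k$. Then $s\sum_{l=1}^k[z(l)]\le CsM\sqrt K\le CrL^{-4}$, so all times up to $k$ are regular.

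Divide time into blocks $[T_b,T_{b+1})$, where $T_0=1$ and $T_{b+1}=T_b+\min\{T_b,K\}$. Fix $l\le k$, put $l_*=\min\{l,K\}$, and consider the norm
$$\|f\|_{(l)}=\Big\|\frac1{l_*}\sum_{0\le t<l_*}P^tf^2\Big\|^{1/2}.$$
Let $B=[T_b,T_{b+1})\cap[1,l]$ be nonempty, so that $|B|\le\min\{T_b,l_*\}$. Group the terms of $\sum_{t<l_*}\sum_{j\in B}P^tg(j)^2$ by the value of $t+j$. There are at most $2l_*$ groups, and each is bounded by $W(T_b,l')$ for some $l'\in B$. By Cauchy–Schwarz and (15),
$$\Big\|\sum_{j\in B}g(j)\Big\|_{(l)}\le C\sqrt{|B|}\,[z(T_b)]\le CM2^{-T_b/K}.$$
Summing over blocks gives $\|\eta(l)\|_{(l)}\le rL^{-5}+CsML/r\le2rL^{-5}$.

Since $\eta$ is nondecreasing in time, Cauchy–Schwarz now yields, for $T,l$ as in (15),
$$E(T,l)\le C\sqrt{l_*}\,\|\eta(l)\|_{(l)}W(T,l)^{1/2}\le CrL^{-5}\sqrt{l_*}\,[z(T)]\le[z(T)]/16. \tag{16}$$
Together with (14), this proves the second inequality of (15) at $k+1$; the case $T=k+1$ is trivial.

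For the first inequality, suppose that $k<2K$. Use (12) with $T=1$, and split the sum into $O(L)$ blocks. By (15) and (16), each block contributes at most $CrL^{-5}M$. With Lemma 2,
$$[z(k+1)]\le\frac{CL^{5/2}\sigma}{\sqrt{k+1}}+CrL^{-4}M\le\frac{CL^{-1/2}M}{\sqrt{k+1}},$$
which suffices. If $k\ge2K$, use (12) with $T=k+1-K$. Then (11) and (16) give $[z(k+1)]\le[z(T)]/4$, while the bound in (15) falls by a factor of at most $2\sqrt2$ between these two times. This completes the induction, and $M\le n$.

*Case 2: $rd<L^6$.* Now $s\le rL^{-8}$, so $N\asymp d$. For $j\le K$ we have
$$\|\nabla P^jf\|\le CL(j+1)^{-1/2}[f].$$
This is trivial if $j+1<L^2$. Otherwise it follows from Lemma 2 and Lemma 5 with $R=\sqrt{j+1}/L$. Take $j=\lfloor\min\{k,K\}/2\rfloor$, and estimate $[P^{k-j}f]$ by Lemma 2 and (11). We get
$$\|\nabla P^kf\|\le\frac{CL^{7/2}8^{-k/K}}{\min\{k+1,K\}}\|f\|_*,\qquad\text{so}\qquad\sum_{k\ge0}2^{k/K}\|\nabla P^kf\|\le CL^{9/2}\|f\|_*. \tag{17}$$

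Put $S(k)=\sum_{l=1}^k2^{l/K}\|g(l)\|$, and suppose that $S(k)\le L^5\sigma$, as is true for $k=0$. Following paths of nodes shows that $[f]\le C\|\nabla f\|/r$. So by (10) all times $l\le k$ are regular, and $h_i(l)\le h=2rL^{-5}$. From (8), (13) and Lemma 1(c), (e),
$$\|e(l)\|_*\le C(h/r+L/d)\|g(l)\|\le CL^{-5}\|g(l)\|.$$
Then (12) and (17) give
$$S(k+1)\le CL^{9/2}\big(\sigma+L^{-5}S(k)\big)\le L^5\sigma .$$
Hence all times are regular, and $[z(k)]\le CL^5\sigma r^{-1}2^{-k/K}\le n2^{-k/K}$. ∎

**Remark 1.** For large $n$, condition (1) implies (4). At $r_n=n^{-1/7}$, for example, the admissible value of $v_n\tau_n$ rises from $c\,n^{-5/7}/\log n$ to $1/2$. At $r_n=n^{-1/4}$, where (1) does not apply, it is $r_n/\log^{11}n$.

## 3. Arbitrary Orientations and Longer Dwell Times

### 3.1 Arbitrary initial orientations and speeds

**Theorem 2.** Let the initial positions be independent and uniform on $Q$. Suppose that $L^5/\sqrt n\le r\le1$ and $s\le r^3L^{-10}$, and let $n$ be large. With probability at least $1-n^{-2}$, the conclusions of Theorem 1 hold simultaneously for all initial orientations in $[-\pi,\pi)$ and speeds in $[0,v_n]$.

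**Proof.** Replace $F$ by $0$, so that $Y=X(0)$, $\Sigma=Q$ and $N\equiv d$. The density estimates in Appendix A become trivial. Lemmas 1, 2, 4 and 5 then hold with the same proofs, on events that depend only on the positions. Since $\|X(1)-Y\|\le s$ and $\|z(1)\|_*\le C/r$, (10) holds with $\sigma=1/r$. The proof of Theorem 1 uses the initial orientations and speeds only through these lemmas and (10). ∎

### 3.2 Longer dwell times

For $s>1/2$ the monotonicity (6) is no longer guaranteed. A cruder argument applies when the degrees are large enough.

**Theorem 3.** Let Assumption 1 hold, with $r\le1$ and $1/2\le s\le r\,d^{1/22}/L$. For large $n$, system (2) synchronizes with probability at least $1-n^{-2}$.

**Proof.** Put $\nu=s/r$, so that $d\ge(\nu L)^{22}$. Partition $Q\times\mathcal Z$ into congruent boxes with sides $\asymp r$ in $Q$ and $\asymp1/\nu$ in $\mathcal Z$. Take them so small that robots starting in equal or adjacent boxes satisfy $|Y_i-Y_j|<r/4$. By the Chernoff and Hoeffding inequalities and $\rho\le1$, w.h.p. each box contains $\asymp d/\nu^2$ robots, and
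$$cd/\nu^2\le d_i\le Cd,\qquad A_i(h)\le C(hd+L)\quad(0<h\le\tfrac12),\qquad\|z(1)\|\le C\sqrt{L/d}.$$

The boxes form a product of four paths with at most $C\nu$ vertices each, whose Laplacian has spectral gap at least $c\nu^{-2}$. Apply this to the box means of a real function $f$, and add the variances within boxes. This gives
$$\min_\alpha\sum_id_i(f_i-\alpha)^2\le C\nu^4\sum_{i\sim j}(f_i-f_j)^2.$$
Each box is a clique, so also $\sum_id_if_i^2\le C\nu^2\sum_{i\sim j}(f_i+f_j)^2$. Thus the nontrivial eigenvalues of $P$ have modulus at most $1-c\nu^{-4}$. Hence $[P^Kf]\le[f]/4$ for $K=\lceil C\nu^4L\rceil$.

Suppose that $[z(1+bK)]\le2^{-b}[z(1)]$ for $b\le j$. For $k\le(j+1)K$, the right side of (5) is then at most $hr$, where $h=C\nu K\sqrt{L/d}=o(1)$. Corresponding rows of $P_k$ and $P$ differ in $\ell^1$ by at most $C\nu^2h$. So the rows of $P_{(j+1)K}\cdots P_{jK+1}$ and $P^K$ differ by at most
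$$CK\nu^2h\le C\nu^{11}L^{5/2}d^{-1/2}\le CL^{-8}.$$
The bound for $b=j+1$ follows, and hence $[z(k)]\to0$. ∎

Theorems 1 and 3 together give the following.

**Corollary 1.** Let $r_n=r\in(0,1]$ and $v_n=v>0$ be fixed. Under Assumption 1, if $\tau_n\le n^{1/23}$, then system (2) synchronizes almost surely for large $n$.

## 4. Concluding Remarks

Predicting the first step and exploiting cancellation in the initial data substantially enlarges the known range of synchronization for system (2). We have not proved that (4) is optimal. The degree bound in Lemma 1(a) falls to order $\log n$ at $s\asymp r^2\sqrt{n/\log n}$, which suggests, but does not prove, a threshold near that value. We also leave open the radii between the connectivity threshold and $\log^5n/\sqrt n$, and the extension to systems with leaders.

## Appendix A. Estimates for the reference configuration

We first prove a doubling property of $F$. For signs $\epsilon_1,\epsilon_2$, let
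$$U(x)=\{z\in\mathcal Z:\epsilon_1F_1(z)\ge x_1,\ \epsilon_2F_2(z)\ge x_2\},\qquad U_t(x)=U(x-(t,t)).$$
We claim that, if $U(x)\ne\emptyset$ and $t>0$, the areas satisfy
$$|U_t(x)|\ge c\min\{1,t^2\},\qquad|U_{2t}(x)|\le C|U_t(x)|. \tag{A.1}$$
The first bound holds because $F$ is Lipschitz. For the second, use complex notation:
$$F(\theta,w)=\int_0^1m(u)e^{\mathrm iu\theta}du,\qquad m(u)=\tfrac12+uw\ge0.$$
We have $F(-\theta,w)=\overline{F(\theta,w)}$, and $F_2\ge0$ for $\theta\ge0$. We may therefore take $\epsilon_2=1$ and, at the cost of a factor 2, restrict $\mathcal Z$ to $\theta\in[0,\pi]$.

*Local convexity.* The vectors $\partial_wF$, $\mathbf n=-\mathrm i\partial_\theta F$ and $-\partial_\theta^2F$ have the form $\int_0^1\beta(u)e^{\mathrm iu\theta}du$, with $\beta=u$, $um$ and $u^2m$. Since $um=(w+\frac12)u^2+\frac12u(1-u)$, each weight satisfies $\beta(u)\ge\beta(1-u)\ge0$ for $u\ge\frac12$. After multiplication by $e^{-\mathrm i\theta/2}$, each vector thus has positive real part and nonnegative imaginary part. Hence
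$$\mathbf n\cdot\partial_wF>0,\qquad\mathbf n\cdot\partial_\theta^2F<0.$$
So $F$ is a local diffeomorphism, and it maps the side $w=\frac12$ to an arc that curves away from its outer normal $\mathbf n$. The sides $\theta=0,\pi$ are mapped to straight segments. Every point of the side $w=\frac12$ therefore has a relative neighborhood that $F$ maps diffeomorphically onto a convex set.

*Points with $w<\frac12$.* For each such point there is another at which both $\epsilon_1F_1$ and $F_2$ are strictly larger.

- If $0<\theta<\pi$, the directions that increase $w$ map onto the half-plane $\{y:\mathbf n\cdot y>0\}$. As $\mathbf n_2>0$, it contains $(\epsilon_1\delta,1)$ for small $\delta>0$.
- If $\theta=0$, increase both $\theta$ and $w$ slightly when $\epsilon_1=1$, and increase only $\theta$ when $\epsilon_1=-1$.
- If $\theta=\pi$, then $F=(-2w/\pi^2,(1+w)/\pi)$. Increase $w$ when $\epsilon_1=-1$. When $\epsilon_1=1$, use $F(\frac\pi2,\frac12)=(\frac2\pi-\frac2{\pi^2},\frac1\pi+\frac2{\pi^2})$.

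*Compactness.* Suppose that $|U_{2t_k}(x^k)|/|U_{t_k}(x^k)|\to\infty$, with $U(x^k)\neq\emptyset$. By the first bound, $t_k\to0$. Coordinates of $x^k$ below $-1$ can be replaced by $-1$, so we may assume $x^k\to x$. Then $U(x)\ne\emptyset$. No point satisfies both of its defining inequalities strictly, since otherwise $|U_{t_k}(x^k)|$ would be bounded below.

By the preceding paragraph, $U(x)$ lies in the side $w=\frac12$. On that side $F_1$ is strictly decreasing and $F_2$ is strictly concave in $\theta$. The midpoint of two distinct points of $U(x)$ would satisfy both inequalities strictly, so $U(x)$ is a single point.

For large $k$, the set $U_{2t_k}(x^k)$ therefore lies in one fixed neighborhood with convex image. The homothety of ratio $\frac12$ about a point of $F(U(x^k))$ maps $F(U_{2t_k}(x^k))$ into $F(U_{t_k}(x^k))$. The Jacobian of $F$ is bounded above and below, so the ratio of areas is bounded. This contradiction proves (A.1).

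**Proof of Lemma 1.** Let $y^t$ be obtained by moving each coordinate of $y$ a distance $t$ toward $\frac12$, stopping there if it is reached. For $y_j\le\frac12$, the condition $y_j-sF_j\in[0,1]$ reduces to $-F_j\ge-y_j/s$. For $y_j\ge\frac12$ it reduces to $F_j\ge(y_j-1)/s$. Both are vacuous at $y_j=\frac12$. Thus, for $y\in\Sigma$, (A.1) gives
$$\rho(y^t)\ge c\min\{1,t^2/s^2\},\qquad\rho(y^{2t})\le C\rho(y^t).$$
By (6), $\rho\le\rho(y^t)$ on $y+[-t,t]^2$. Hence $N(y)=d\rho(y^r)$ satisfies (a), and $d\rho\le CN(y)$ on the disc $B(y,2r)$. By (4), $N\ge cL^{10}$.

On at least a sixteenth of the square $p+[-a,a]^2$ we have $\rho\ge\rho(p^{a/2})\ge cN(p)/d$. So $\mathbb E|V_p|\asymp N(p)$, and the Chernoff bound gives $|V_p|\asymp N(p)$ for all nodes. This implies $d_i\asymp N_i$. The same argument with $F=0$ gives the rest of (b).

Given $Y_i$, the count $A_i(h)$ is binomial with mean at most $ChN_i$. A union bound over $i$ and dyadic $h\ge1/n$, with monotonicity in $h$, gives (c).

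By (6), $Y_j\preceq p$ implies $p-sF(\xi_j)\in Q$. This event has probability $\rho(p)$ and is independent of $X(0)$. Given $X_m(0)$, the count in (d), apart from $j=m$, is thus binomial with mean at most $\pi d\rho(p)\le\pi N(p)$. This gives (d).

For (e), let
$$\Xi_i=\sum_{j<i}\kappa(Y_j-p)\mathbf 1\{||Y_i-Y_j|-r|\le hr\},$$
but set $\Xi_i=0$ if some disc of radius $2r$ contains more than $C_1d$ of the points $Y_1,\dots,Y_{i-1}$. For a suitable $C_1$ this never happens on the event in (b), and then the sum in (e) is at most $C\sum_i\Xi_i$. We have $0\le\Xi_i\le C_1d$ and
$$\mathbb E[\Xi_i\mid Y_1,\dots,Y_{i-1}]\le Chr^2\cdot d/r.$$
Since $e^x\le1+2x$ on $[0,1]$, it follows that $\mathbb E\exp(\sum_i\Xi_i/(C_1d))\le e^{Cnhr}$. So w.h.p. $\sum_i\Xi_i\le Cd(nhr+L)$ for all $p$, which is (e). ∎

## Appendix B. Proofs of Lemmas 2 and 3

**Proof of Lemma 2.** We may take $f$ real. The matrix $P$ is self-adjoint for the weights $d_i$. The cliques $V_p$ have bounded overlap, so
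$$\sum_{i\sim j}(f_i+f_j)^2\ge c\sum_p|V_p|\sum_{i\in V_p}f_i^2\ge c\sum_id_if_i^2 .$$
Hence the spectrum of $I-P$ lies in $[0,2-c]$. Since $G$ is connected, $P^kf\to\mu(f):=\sum_i d_if_i/\sum_i d_i$.

*First inequality.* We use a complex-variable argument in the tradition of Stein (1970). Let $\|f\|\le1$, fix $i$, and put
$$S(\zeta)=\big((I-\zeta(I-P))^{k+1}f\big)_i .$$
For $\zeta\in[0,1]$ the matrix is stochastic, so $|S|\le1$. On a small fixed disc $|\zeta-1|\le c_1$ it is a contraction in the weighted $\ell^2$ norm, so $|S|\le n$ there. By Cauchy's estimates, the Taylor polynomial of $S$ at 1 of degree $\lceil\log_2n\rceil$ is bounded by 2 on $[1-c_1/2,1]$.

Markov's inequality for polynomials states that $\max|q'|\le2m^2\max|q|/\ell$ for a polynomial $q$ of degree $m$ on an interval of length $\ell$. It gives $|S'(1)|\le CL^2$. Finally, $S'(1)=-(k+1)((I-P)P^kf)_i$.

*Second inequality.* Since $\sum_id_i\asymp nd$, the pair with $\phi\equiv r$ gives $|\mu(f)|\le Cr\|f\|_*$. So $\|f-\mu(f)\|_*\le C\|f\|_*$, and we may assume $\mu(f)=0$.

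Give robot $i$ the signed mass $d_if_i$, and spread it evenly over $V_{p_i}$. Send it in equal shares along the chosen paths to the nodes of $I_0^2$, spreading each step from $p$ to $p'$ evenly over $V_p\times V_{p'}$. Every target receives total mass zero. The net mass that passes from $p$ to $p'$ is $\sum_id_i\phi(p_i)f_i$. By bounded overlap, we obtain an antisymmetric function $J$ on the edges of $G$ with
$$f_i=\sum_jP_{ij}J_{ij},\qquad|J_{ij}|\le C\|f\|_* .$$

We now use the forward–backward decomposition of Lyons & Zheng (1988). Let $(i_t)$ be the stationary chain with matrix $P$, and put
$$M=\sum_{t<k}(J_{i_ti_{t+1}}-f_{i_t}),\qquad M'=\sum_{t<k}(J_{i_{t+1}i_t}-f_{i_{t+1}}).$$
The first sum is a martingale with increments $O(\|f\|_*)$, and the second has the same law by reversibility. Azuma's inequality gives $\mathbb E\exp(M^2/(Ck\|f\|_*^2))\le2$. Since $\mathbb P(i_0=i)\ge n^{-2}$, Jensen's inequality bounds the conditional means of $|M|$ and $|M'|$ given $i_0=i$ by $C\sqrt{kL}\|f\|_*$.

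As $M+M'=-\sum_{t<k}(f_{i_t}+f_{i_{t+1}})$, the function $f^{(k)}=\sum_{t<k}P^t(I+P)f$ satisfies $\|f^{(k)}\|\le C\sqrt{kL}\|f\|_*$. By the first inequality, for $k\ge1$,
$$\|(P^k-P^{2k})(I+P)f\|=\|(I-P)P^kf^{(k)}\|\le CL^{5/2}k^{-1/2}\|f\|_* .$$
Summing over $k,2k,4k,\dots$ gives the same bound for $P^k(I+P)f$. Adding $P^k(I-P)f$ gives it for $P^kf$. The case $k=0$ is trivial. ∎

**Proof of Lemma 3.** Hoeffding's inequality, conditionally on $X(0)$, gives $\|z(1)\|\le C\sqrt{L/d}$ w.h.p. Fix a pair $(p,\phi)$ and write $N=N(p)$. We must show that
$$\Phi=\sum_id_i\phi(p_i)z_i(1)=\sum_{i,j,m}\phi(p_i)\mathbf 1\{i\sim j\}(P_0)_{im}\,\xi_m$$
is $O(N^2L/\sqrt d)$. The difficulty is that $G$ depends on $\xi$. Write $\Phi=\Phi'+\Phi''$, where $\Phi'$ contains the terms with $m\notin\{i,j\}$. Let $\mathcal E$ be the event in Lemma 1(b), (d).

*The sum $\Phi'$.* We decouple by random selectors (see de la Peña & Giné, 1999). Let $B$ be an independent uniformly random subset of $V$. Form $\Phi_B$ by keeping the terms with $m\in B$ and $i,j\notin B$, multiplied by 8 if $i\ne j$ and by 4 if $i=j$. Then $\Phi'$ is the average of $\Phi_B$ over $B$.

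Given $B$, $X(0)$ and $(\xi_i)_{i\notin B}$, the sum $\Phi_B$ is linear in the remaining independent centered variables $\xi_m$. On $\mathcal E$ its coefficients are bounded by
$$\alpha_m=\frac{CN}d\sum_{i\in\mathcal N_m(0),\ p_i\preceq p}\kappa(Y_i-p).$$
By Lemma 1(d), this sum has at most $CN$ terms. Each $i$ occurs for at most $Cd$ values of $m$. So Cauchy–Schwarz and (7) give
$$\sum_m\alpha_m^2\le C\frac{N^2}{d^2}\cdot N\cdot d\cdot NL=\frac{CN^4L}d .$$

The squared sum of the actual coefficients is determined by the conditioning. Hoeffding's inequality therefore gives $\mathbb P(\mathcal E,\,|\Phi_B|>t)\le n^{-20}$ for $t=CN^2L/\sqrt d$. Since always $|\Phi_B|\le Cn^2$, Jensen's inequality yields $\mathbb E[\mathbf 1_{\mathcal E}(|\Phi'|-t)_+]\le Cn^{-18}$. As $t\ge1/n$, we conclude that $\mathbb P(\mathcal E,\,|\Phi'|>2t)\le Cn^{-17}$.

*The sum $\Phi''$.* We have
$$\Phi''=\sum_i\frac{\phi(p_i)}{|\mathcal N_i(0)|}\Big(d_i\xi_i+\sum_{j\in\mathcal N_i(0),\ j\sim i,\ j\ne i}\xi_j\Big).$$
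By (7), $|\Phi''|\le CN^2/(rd)$ on $\mathcal E$. This suffices if $r\sqrt d\ge1$.

Otherwise $s\le rL^{-11}$ and $N\asymp d$. Let $\Phi^0$ be the same sum with $X(0)$ in place of $Y$ in the definitions of $p_i$, $d_i$ and $\sim$, extending $\phi$ by zero if necessary. Given $X(0)$, it is linear in $\xi$ with coefficients $O(\kappa(X_m(0)-p))$. So w.h.p. $|\Phi^0|\le C\sqrt d\,L$.

If $X_i(0)$ is farther than $s$ from every lattice line, then $p_i$ is unchanged, and the $i$th terms of $\Phi''$ and $\Phi^0$ differ by at most $C\kappa(Y_i-p)A_i(2s/r)/d$. For the other robots they differ by at most $C\kappa(X_i(0)-p)$. The total of the latter bounds is a sum of independent bounded variables with mean $O(sd/r^2)$. Lemma 1(e) with $h=2s/r$ and the Chernoff bound give
$$|\Phi''-\Phi^0|\le C(sd/r^2+L)\le Cd^{3/2},$$
where we used $s\le r^2\sqrt d$. With large enough constants, all these bounds hold w.h.p. simultaneously for the $O(n)$ pairs. ∎

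## Appendix C. Proofs of Lemmas 4 and 5

**Proof of Lemma 4.** Let $\bar f_p$ be the mean of $f$ on $V_p$. For adjacent $p,q$, the mean of $|f_j-f_m|^2$ over $V_p\times V_q$ dominates both $|\bar f_p-\bar f_q|^2$ and the variance of $f$ on $V_p$. Following paths of bounded length from $p_i$, we get
$$\sum_{m:\,|Y_m-Y_i|\le6r}|f_m-\bar f_{p_i}|^2\le CN_i\mathcal D_i(f).$$
Each $f'_j$ in question is a mean of at least $cN_i$ of these values $f_m$. Jensen's inequality gives the first bound.

For $l\in V_p$ and $q$ adjacent to $p$,
$$\Gamma(f)_l=\frac1{2d_l^2}\sum_{j,m\sim l}|f_j-f_m|^2\ge\frac c{N(p)^2}\sum_{j\in V_p,\,m\in V_q}|f_j-f_m|^2 .$$
From any robot of $V_p$, the chain $P$ moves into each of $V_p$ and $V_q$ with probability at least $c$. So for a fixed $m_0$ we have $P^{m_0}(i,V_p)\ge c$ for all nodes $p$ within $8r$ of $Y_i$. The second bound follows. ∎

**Proof of Lemma 5.** Related estimates are due to Calder, García Trillos & Lewicka (2022) on closed manifolds, and to Armstrong & Venkatraman (2023) in the interior of Poisson clouds. We need the estimate up to the boundary of a square and prove it directly. The idea of borrowing regularity from the continuum Laplacian goes back to Avellaneda & Lin (1987).

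Here $r\le L^2n^{-1/3}$, $s\le rL^{-8}$ and $N\asymp d$. Take $u$ real, and put $f=(I-P)u$ and $\varepsilon=L^{-2}$. Measure lengths in units of $r$, so that $Q$ has side $1/r$.

Divide $Q$ into equal squares with side in $[\varepsilon/2,\varepsilon]$. Since $d\ge L^{10}$, w.h.p. each contains its expected number of initial positions up to a factor $1\pm\varepsilon$. Share each square equally among its robots, a transport device of the kind used by García Trillos & Slepčev (2016). This gives cells $O_i\subset B(Y_i,2\varepsilon)$ of area $(1+O(\varepsilon))/d$.

Set $\bar u=u_i$ on $O_i$, and extend $\bar u$ to the plane by repeated reflection in the sides of $Q$. Let $\Omega$ be the set of points within distance 1 of a reflection line. For constants $\ell\ge\lambda\ge1$ to be chosen, put
$$H(x)=\sup_{|y-x|\le3}|\bar u(y)-\bar u(x)|,\qquad\|v\|_\ell=\sup_x\Big(\ell^{-2}\int_{B(x,\ell)}v^2\Big)^{1/2},\qquad\mathcal H=\|H\|_\ell .$$
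Since $\nabla u(i)\le2H$ on $B(Y_i,\frac12)$, we have $\|\nabla u\|\le C\ell\mathcal H$. In the three steps below, $C$ does not depend on $\ell$ or $\lambda$.

*Step 1: energy estimate.* Let $x_0\in Q$, $\alpha\in\mathbb R$ and $v=u-\alpha$. Let $\chi_i$ be the value at $Y_i$ of a $1/\ell$-Lipschitz cutoff that equals 1 on $B(x_0,2\ell)$ and vanishes outside $B(x_0,3\ell)$. Summing over ordered pairs,
$$\sum_{i\sim j}(\chi_iv_i-\chi_jv_j)^2=2\sum_id_i\chi_i^2v_if_i+\sum_{i\sim j}v_iv_j(\chi_i-\chi_j)^2 .$$
Since $u=Pu+f$, Lemma 4 gives $H^2\le C\mathcal D_i(u)+C\|f\|^2$ on $O_i$. For large $\ell$ we deduce
$$\int_{B(x_0,\ell)}H^2\le C\ell^{-2}\int_{B(x_0,4\ell)}(\bar u-\alpha)^2+C\ell^4\|f\|^2. \tag{C.1}$$
The reflected parts of the disc change only the constant. By symmetry, (C.1) holds for every $x_0$ in the plane.

*Step 2: comparison with the Laplacian.* Let $\vartheta$ be smooth and rapidly decreasing, and put $\vartheta^*(x)=\sup_{B(x,3)}|D\vartheta|$. Sum the identity
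$$\frac1{d^2}\sum_id_if_i\vartheta(Y_i)=\frac1{2d^2}\sum_{i\sim j}(u_i-u_j)(\vartheta(Y_i)-\vartheta(Y_j))$$
over all reflected copies of $G$. The right side then differs from
$$\frac12\iint_{|x-y|<1}(\bar u(x)-\bar u(y))(\vartheta(x)-\vartheta(y))\,dx\,dy \tag{C.2}$$
by at most $C\int(\varepsilon+\mathbf 1_\Omega)H\vartheta^*$. The term $\varepsilon$ accounts for the cell areas, the displacements within cells, and the pairs with $||x-y|-1|\le4\varepsilon$. The term $\mathbf 1_\Omega$ accounts for pairs in different copies.

By Green's formula,
$$\int_{|y|<1}(\vartheta(x+y)-\vartheta(x))\,dy=\tfrac\pi8(\psi*\Delta\vartheta)(x)$$
for a radial probability density $\psi$ on the unit disc. So (C.2) equals $-\frac\pi8\int(\psi*\bar u)\Delta\vartheta$, and
$$\Big|\int(\psi*\bar u)\Delta\vartheta\Big|\le C\|f\|\int\sup_{B(x,1)}|\vartheta|\,dx+C\int(\varepsilon+\mathbf 1_\Omega)H\vartheta^*. \tag{C.3}$$

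*Step 3: smoothing.* Let $\gamma_t$ be the planar heat kernel, and put $\tilde u=\gamma_{\lambda^2}*\psi*\bar u$. Splitting a translation into steps of length at most 1 gives $\|\bar u(\cdot+y)-\bar u\|_\ell\le(1+|y|)\mathcal H$. Hence $\|\tilde u-\bar u\|_\ell\le C\lambda\mathcal H$. Taking $\alpha=\tilde u(x_0)$ in (C.1), we get
$$\mathcal H\le C(\lambda/\ell)\mathcal H+C\sup|D\tilde u|+C\ell\|f\|. \tag{C.4}$$

For $\lambda\le R\le n$,
$$D\tilde u=D\gamma_{R^2}*\psi*\bar u-\int_{\lambda^2}^{R^2}\Delta D\gamma_t*\psi*\bar u\,dt .$$
Apply (C.3) to translates of the components of $D\gamma_t$. For $t\ge\lambda^2$ and $j=1,2$,
$$\sup_{B(x,3)}|D^j\gamma_t|\le Ct^{-j/2}\gamma_{2t}(x),\qquad\gamma_{2t}*H^2\le C(\ell/\lambda)^2\mathcal H^2,\qquad\gamma_{2t}*\mathbf 1_\Omega\le C(t^{-1/2}+r).$$
The middle bound follows by tiling the plane with squares of side $\ell$. Cauchy–Schwarz and integration in $t$ give
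$$\sup|D\tilde u|\le C\frac{\|u\|}R+CR\|f\|+C\frac\ell\lambda\Big((\varepsilon+\sqrt r)L+\lambda^{-1/2}\Big)\mathcal H .$$

Insert this into (C.4). First choose $\ell/\lambda$ to be a large constant, and then choose $\lambda$ to be a large constant. Since $(\varepsilon+\sqrt r)L\to0$, the total coefficient of $\mathcal H$ on the right is at most $\frac12$ for large $n$. This proves the lemma for $R\ge\lambda$. For $R<\lambda$ it follows from $\|\nabla u\|\le2\|u\|$. ∎
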